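\documentclass{article}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{times}
\usepackage{natbib}
\usepackage{a4wide}
\allowdisplaybreaks

\newcommand{\pp}{\mathsf{P}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\Gs}{\mathscr{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{How much tests for grouped data must depend on the origin of time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ independent observations, taken at uniformly distributed times and grouped by unit of time. To detect short critical phenomena without fixing an arbitrary origin of time, Dolera, Favaro, Bulgarelli and Aboudan compute a likelihood ratio on every window of $G$ consecutive units. We study the probability $\Delta$, under the null hypothesis, that moving the origin by a fraction of a unit changes the verdict. Our main inequality holds for every model, every $n$ and every test for grouped data: the test is insensitive to a random jitter of the times of size much smaller than $1/\Delta$. Conversely, averaging any test over a jitter of size $W$ makes $\Delta<1/W$. Two optimal rates follow, for regular models and $n\to\infty$. If the record is $N$ windows long, with $N$ fixed, the sliding-window test has $\Delta$ at least of order $G^{-1/2}$, a smoothed version attains $G^{-1}$, and no test whose local power exceeds by a fixed margin that of all tests ignoring the times can improve on $G^{-1}$. If $N\to\infty$ and $k$ well-separated phenomena with random signs lie at the detection boundary, with $N^{1/4+\delta}\le k=o(N)$, the least $\Delta$ compatible with a non-trivial average power, for a given null parameter, is of order $\min\{1,[1+\log_+(N/k^2)]/G\}$.
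\end{abstract}

\section{Introduction}

Consider a sample $(X_1,T_1),\dots,(X_n,T_n)$, where $X_i$ is a measurement and $T_i\in(0,P]$ is its time. Under the null hypothesis $H_0$ the $X_i$'s are independent and identically distributed (iid) with density $f(\cdot;\thetab_0)$, for some $\thetab_0\in\Theta_0\subset\Theta\subset\reals^d$. Under the alternative, the parameter leaves $\Theta_0$ during a few short periods, the critical phenomena. The data are grouped, in the sense that a test may use $T_i$ only through the unit of time that contains it. Throughout the paper the $T_i$'s are iid and uniform on $(0,P]$, as are the arrival times of a homogeneous Poisson stream given their number, and under $H_0$ they are independent of the $X_i$'s.

\citet{Dol18} approach this problem through two principles: P1) every likelihood ratio (LR) statistic is computed from $G$ consecutive units of time; P2) a rejection requires at least $k$ significant statistics. Let $P=NG$. If the record is cut into $N$ disjoint windows, the verdict depends on where the cuts fall, that is, on the origin of time. They therefore use all $P-G+1$ windows, and reject when $k$ disjoint ones are significant. They calibrate this rule by a joint version of the theorem of \citet{Wil38}, and conclude that the problem of the origin is ``definitely solved''. The rule does take care of shifts by a whole number of units. But the units themselves start at an arbitrary instant, and two analysts whose hours start thirty minutes apart hold different grouped data. We ask how rarely their verdicts can differ, when each is free to use any test.

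Let $\Delta$ be the probability of such a disagreement under $H_0$. Our first result identifies $1/\Delta$ with a time resolution, for every model and sample size. A jitter of the times of size $W$ changes the verdict with probability at most $2W\Delta$, while averaging any test over that jitter makes $\Delta<1/W$. Optimizing over tests with small $\Delta$ thus reduces to an ordinary detection problem with blurred times. We solve it, up to constants, for regular models in the limit $n\to\infty$. For fixed $k<N$, the rule of \citet{Dol18} has $\Delta\ge cG^{-1/2}$. This can be improved to order $G^{-1}$ within P1) and P2), and no further by any test that gains a fixed amount of local power from the times. For $N\to\infty$ and $k$ well-separated phenomena at the detection boundary, with $N^{1/4+\delta}\le k=o(N)$, the optimal order becomes $\min\{1,[1+\log_+(N/k^2)]/G\}$. In this regime, if $G=O(\log(N/k^2))$, every test with non-trivial power depends on the origin with probability bounded away from zero.

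The effect of the origin is familiar for histograms (\citealp{Sco85}; \citealp{Sim97}), and \citet{Che14} document the effect of temporal grouping on scan statistics empirically. Jitter is a standard resampling device for spike trains \citep{Ama12}, and \citet{Cho26} prove a trade-off between resolution and stability for encoders of event streams. We know of no earlier bound on the effect of the origin that covers all tests. The closest general tool is the maximal correlation bound of \citet{Wit75}. Here the maximal correlation between the two groupings of a time is $\cos(\pi/2P)$, so that it gives only the order $P^{-2}$. Our proof combines the subadditivity argument used by \citet{Kin12} for Gaussian noise sensitivity with the lifted walk of \citet{Dia00}, and the resulting pair of inequalities is analogous to the semigroup inequalities of \citet{Led94}. The use of a common random threshold to make two verdicts agree is borrowed from \citet{Imp22}. The rate $G^{-1/2}$ reflects the discretization error of a Brownian maximum \citep{Asm95}. Averaging over windows in place of maximizing has been advocated on grounds of power by \citet{Cha13}, and the detection boundary we work at is of the type found by \citet{Ing97}.

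\section{Methodology}\label{sec:meth}

Let $P$ be a positive integer. For an origin $\tau\in[0,1)$, the \emph{$\tau$-cells} are the non-empty sets $(\tau+p-1,\tau+p]\cap(0,P]$, $p\in\integers$. Let $\Gs_\tau$ be the $\sigma$-algebra generated by the $X_i$'s and by the $\tau$-cells of the $T_i$'s. A \emph{procedure} is a family $\varphi=(\varphi_\tau)_{\tau\in[0,1)}$, where $\varphi_\tau$ is a $\Gs_\tau$-measurable test with values in $[0,1]$. No relation between the $\varphi_\tau$'s is required. Writing $\pp$ and $\ee$ for probability and expectation under $H_0$, at the true value $\thetab_0$, we set
\[
\Delta(\varphi):=\sup_{\tau,\tau'}\ee|\varphi_\tau-\varphi_{\tau'}| .
\]
The expectation is the probability of different verdicts when both origins randomize with the same uniform variable. No other way of randomizing makes that probability smaller.

For a positive integer $W$, the \emph{jittered times} $T_i^W$ are obtained by adding to the $T_i$'s independent variables, uniform on $[-W,W]$, and folding the result back into $[0,P]$ by the map $t\mapsto\mathrm{dist}(t,2P\integers)$. Let $K_W$ be the corresponding Markov operator on $L^2(0,P)$, and let $\Pi_\tau$ be the operator that averages over $\tau$-cells. Both are self-adjoint. If $A$ is a product of such operators, $A^{\otimes n}$ acts on functions of $(\Xb,\Tb)$ by applying $A$ to each of the $n$ times. Our first result needs no assumption on the model.

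\begin{theorem}\label{thm:jitter}
For all positive integers $n$, $P$ and $W$, the following hold.
\begin{itemize}
\item[i)] Every procedure satisfies
\begin{equation}\label{eq:main}
\ee\big|\varphi_0(\Xb,\Tb)-\varphi_0(\Xb,\Tb^W)\big|\le 2W\,\ee|\varphi_0-\varphi_{1/2}| .
\end{equation}
\item[ii)] Let $\psi(\Xb,\Tb)$ be any test, with $\ee\psi=\alpha$. Then $\varphi_\tau:=(\Pi_\tau K_W)^{\otimes n}\psi$ defines a procedure with $\ee\varphi_\tau=\alpha$ and
\[
\ee\big|\varphi_\tau-K_W^{\otimes n}\psi\big|\le\frac{\sqrt{3\alpha(1-\alpha)}}{\pi W}
\]
for every $\tau$. In particular, $\Delta(\varphi)<1/W$.
\end{itemize}
\end{theorem}

The two parts match because \eqref{eq:main} is linear in $W$. Resampling the times alternately within $0$-cells and $\frac12$-cells would move them diffusively, and give $W^2$ instead.

To discuss power, we use the following conditions:
\begin{enumerate}
\item[A1)] the densities have a common support, and the model is differentiable in quadratic mean at the interior point $\thetab_0$, with non-singular Fisher information $\mathrm{I}(\thetab_0)$;
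\item[A2)] the LR statistic $\Lambda$ of an iid sample of size $m$ from $f(\cdot;\thetab_0)$ satisfies $-2\log\Lambda=|m^{-1/2}\sum_{i\le m}\mathbf{s}(X_i)|^2+o_{\pp}(1)$, where $\mathbf{s}(X_1)$ is a centered vector in $\reals^r$, $r\ge1$, with identity covariance matrix.
\end{enumerate}
Condition A2) is the expansion behind Wilks' theorem, $r$ being the codimension of $\Theta_0$. Fix $\eb\in\reals^d$ with ${}^t\eb\,\mathrm{I}(\thetab_0)\eb=1$. A \emph{signal} is a bounded measurable function $\mu$ on $(0,P]$. It stands for the local alternative in which, given the times, the $X_i$'s are independent with densities $f(\cdot;\thetab_0+\sqrt{P/n}\,\mu(T_i)\eb)$. Norms and scalar products of signals are those of $L^2(0,P)$ with Lebesgue measure.

From now on $n\to\infty$ first, with everything else fixed, and procedures depend on $n$. A procedure has \emph{level} $\alpha\in(0,1)$ if $\limsup_n\ee\varphi_\tau\le\alpha$ for every $\tau$. We denote by $\beta_\tau(\varphi)$ the lower limit in $n$ of the power of $\varphi_\tau$, and put
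\[
\Delta_\infty(\varphi):=\sup_{\tau,\tau'}\limsup_{n\to\infty}\ee|\varphi_\tau-\varphi_{\tau'}| .
\]
The level is imposed at $\thetab_0$ only, and tests may depend on $\thetab_0$ and $\eb$. The lower bounds hold a fortiori for tests that are valid on all of $\Theta_0$. We write $\Phi$ for the standard Gaussian distribution function and $z_\alpha:=\Phi^{-1}(\alpha)$.

Let $P=NG$, and let $\Xi(t)$ be the statistic $-2\log\Lambda$ of the observations with times in $(t,t+G]$. Let $\mathcal{A}_\tau$ be the set of $k$-tuples of points of $(\tau+\integers)\cap[0,P-G]$ with $t_{j+1}-t_j\ge G$ for all $j$. Given $u>0$, the procedure of \citet{Dol18} is
\[
\varphi^{(new)}_\tau:=\mathbf{1}\big\{\text{some $(t_1,\dots,t_k)\in\mathcal{A}_\tau$ has $\Xi(t_j)>u^2$ for every $j$}\big\}.
\]
Fix a smooth function $\omega:\reals\to[0,1]$ that vanishes exactly on $(-\infty,u^2]$ and equals $1$ on $[u^2+1,\infty)$. For $\varepsilon>0$, define the smoothed procedure
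\begin{equation}\label{eq:smooth}
\varphi^{(\varepsilon)}_\tau:=\min\{1,H_\tau/\varepsilon\},\qquad H_\tau:=\frac1{G^k}\sum_{(t_1,\dots,t_k)\in\mathcal{A}_\tau}\ \prod_{j=1}^k\omega(\Xi(t_j)).
\end{equation}
It is a function of the same LR statistics, and $\varphi_\tau^{(\varepsilon)}\le\varphi_\tau^{(new)}$. Hence it obeys P1) and P2), it does not require knowledge of $\thetab_0$, and its size is no larger.

\begin{theorem}\label{thm:fixed}
Let A1)--A2) hold, and fix $u>0$ and integers $1\le k<N$. The following hold with positive constants $c$, $C$ that do not depend on $G$ or $\varepsilon$.
\begin{itemize}
\item[i)] For all large $G$, $\Delta_\infty(\varphi^{(new)})\ge cG^{-1/2}$.
\item[ii)] For all $G$ and $\varepsilon$, $\Delta_\infty(\varphi^{(\varepsilon)})\le C/(\varepsilon G)$. Moreover, given $\eta,a>0$, there is $\varepsilon>0$ such that, for all large $G$, one has $\beta_\tau(\varphi^{(\varepsilon)})\ge\beta_\tau(\varphi^{(new)})-\eta$ for every $\tau$ and every signal with $\|\mu\|\le a$.
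\item[iii)] Fix $\eta>0$ and a bounded measurable function $\mu_*$ on $(0,N]$. If a procedure of level $\alpha$ satisfies
\begin{equation}\label{eq:pool}
\beta_0(\varphi)\ge\Phi\Big(z_\alpha+N^{-1/2}\Big|\int_0^N\mu_*(s)\,\ud s\Big|\Big)+\eta
\end{equation}
against the signal $\mu(t):=G^{-1/2}\mu_*(t/G)$, then $\Delta_\infty(\varphi)\ge c/G$, with $c$ depending only on $N$, $\eta$ and $\mu_*$.
\end{itemize}
\end{theorem}

The first term on the right of \eqref{eq:pool} is the best power of a test that ignores the times. Such a test has $\Delta=0$, so that this term cannot be lowered. The smoothed procedure satisfies \eqref{eq:pool}, for small $\varepsilon$ and $\eta$ and large $G$, when $\mu_*$ has zero integral and its integrals over the intervals $(j-1,j]$ are large in modulus. Thus $G^{-1}$ is the optimal order.

We turn to long records. Let $N\to\infty$, let $G=G_N$ be arbitrary positive integers, and let the number $k=k_N$ of critical phenomena satisfy
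\begin{equation}\label{eq:range}
k\ge N^{1/4+\delta},\qquad k/N\to0
\end{equation}
for some $\delta\in(0,1/4)$. Put $h_t:=G^{-1/2}\mathbf{1}_{(t,t+G]}$ and $\ell:=\lfloor P/(3k)\rfloor$. Power now means average power against the random signal
\begin{equation}\label{eq:prior}
\mu=a\sum_{j=1}^k\pm h_{t_j},
\end{equation}
where the signs are fair, $t_j$ is uniform on $((3j-2)\ell,(3j-1)\ell)$, and all are independent. Given $\sigma>0$, the amplitude $a=a_N>0$ is the unique solution of
\begin{equation}\label{eq:boundary}
\frac{k}{\ell^2}\int_\ell^{2\ell}\!\!\int_\ell^{2\ell}\big[\cosh\big(a^2\langle\Pi_0h_t,\Pi_0h_s\rangle\big)-1\big]\,\ud t\,\ud s=\sigma^2 .
\end{equation}
Point i) below shows that this places the problem at the detection boundary for grouped data.

\begin{theorem}\label{thm:long}
Let A1) and \eqref{eq:range}--\eqref{eq:boundary} hold. Put $\beta^*:=\Phi(z_\alpha+\sigma)$ and $\Gamma:=1+\log_+(N/k^2)$.
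\begin{itemize}
\item[i)] The largest value of $\beta_\tau(\varphi)$ among procedures of level $\alpha$ converges to $\beta^*$, uniformly in $\tau$.
\item[ii)] Fix $\beta\in(\alpha,\beta^*)$, and let $\Delta^*$ be the infimum of $\Delta_\infty(\varphi)$ over procedures of level $\alpha$ with $\beta_\tau(\varphi)\ge\beta$ for every $\tau$. For all large $N$,
\[
c\min\{1,\Gamma/G\}\le\Delta^*\le C\min\{1,\Gamma/G\},
\]
where $c,C>0$ depend only on $\alpha$, $\beta$ and $\sigma$. The lower bound uses only $\beta_0(\varphi)\ge\beta$.
\item[iii)] Suppose that $G/\Gamma\to0$, that $\varphi$ has level $\alpha$ and that $\beta_0(\varphi)\to\beta^*$. Then, whatever $\varphi_{1/2}$ is, the verdicts of $\varphi_0$ and $\varphi_{1/2}$ are asymptotically independent under $H_0$. In particular, if $\ee\varphi_{1/2}=\alpha$, then $\ee|\varphi_0-\varphi_{1/2}|\to2\alpha(1-\alpha)$ as $n\to\infty$ and then $N\to\infty$.
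\end{itemize}
\end{theorem}

\section{Discussion}

Sliding windows reduce the dependence on the origin of time, and Theorems \ref{thm:fixed} and \ref{thm:long} show how far the reduction can go. In the $\gamma$-ray application that motivates \citet{Dol18}, the unit is the hour, $G=24$, and the record lasts five years. Our results are asymptotic and we have not evaluated the constants, but they suggest two lessons for such designs. First, replacing the maximum over windows by the sum \eqref{eq:smooth} gains a factor of order at least $\sqrt G$, with no new likelihood to be maximized. Second, a longer record calls for a finer unit of time. In the setting of Theorem \ref{thm:long}, with $k=N^\gamma$ and $1/4<\gamma<1/2$, a power $\beta\in(\alpha,\beta^*)$ is compatible with $\Delta_\infty\to0$ if and only if $G/\log N\to\infty$. If $G/\log N\to0$, a false alarm raised by an efficient test is confirmed by a test of size $\alpha$ with the shifted origin with limiting probability $\alpha$, although both see the same photons.

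Some restrictions should be kept in mind. We assume a constant rate of arrivals, and we measure disagreement under $H_0$. For $\varphi^{(new)}$ we prove a lower bound only. Theorem \ref{thm:long} concerns the detection boundary; well above it the size can tend to zero, and $\Delta_\infty$ with it. Its upper bound is attained by a test that depends on $\thetab_0$ and $\eb$, and sparser signals than those in \eqref{eq:range} are not covered. Finally, the lower bounds are due to grouping. They do not apply to a scan over all real starting points based on the exact times.

\section{Proofs}

We first establish four lemmas. The first one contains the main idea: the two groupings are invariant under two reflections whose product is a translation. Write $\integers_{2P}$ for the integers modulo $2P$.

\begin{lemma}\label{lm:reflect}
Let $F,F':\integers_{2P}^n\to\reals$. Suppose that $F$ is unchanged when any coordinate $q_i$ is replaced by $-1-q_i$, and that $F'$ is unchanged when any $q_i$ is replaced by $-q_i$. If $\Qb$ is uniform on $\integers_{2P}^n$, then for every $\mathbf{j}\in\{0,\dots,W\}^n$
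\[
\ee|F(\Qb)-F(\Qb+\mathbf{j})|\le2W\,\ee|F(\Qb)-F'(\Qb)| .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:reflect}}.
For $I\subset\{1,\dots,n\}$, let $\rho$ and $\rho'$ apply $q\mapsto-1-q$ and $q\mapsto-q$, respectively, to the coordinates in $I$. Then $F\circ\rho=F$, $F'\circ\rho'=F'$ and $\rho'\rho\Qb=\Qb+\mathbf{1}_I$. Hence
\[
F(\Qb)-F(\Qb+\mathbf{1}_I)=(F-F')(\rho\Qb)+(F'-F)(\rho'\rho\Qb).
\]
Both $\rho\Qb$ and $\rho'\rho\Qb$ are uniform, which proves the case $W=1$. In general $\mathbf{j}$ is a sum of $W$ vectors of the form $\mathbf{1}_I$, and every translate of $\Qb$ is uniform. The triangle inequality gives the claim.\ \ $\square$\\

For the second lemma, let $L_n$ be the likelihood ratio of the ungrouped sample, for a fixed signal or for the mixture \eqref{eq:prior}, with respect to $H_0$. For a finite product $A$ of operators $\Pi_\tau$ and $K_W$, put
\[
L_n^A:=A^{\otimes n}L_n,\qquad L^A:=\int\exp\big\{Z(A\mu)-\tfrac12\|A\mu\|^2\big\}\,\varpi(\ud\mu),
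\]
where $Z$ is Gaussian white noise on $(0,P)$ and $\varpi$ is the law of the signal, possibly a point mass. The power of a $\Gs_\tau$-measurable test $\varphi_\tau$ is $\ee[\varphi_\tau L_n]=\ee[\varphi_\tau L_n^{\Pi_\tau}]$.

\begin{lemma}\label{lm:limit}
Let A1) hold. Under $H_0$, the pair $(L_n^A,L_n^{A'})$ is uniformly integrable and converges in law to $(L^A,L^{A'})$. For random variables $\chi_n$ with values in $[0,1]$,
\begin{equation}\label{eq:cs}
\limsup_n\ee[\chi_nL_n^A]\le\Big(\ee[(L^A)^2]\,\limsup_n\ee\chi_n\Big)^{1/2}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:limit}}.
Fix $\mu$, and let $s(x)$ be the score at $\thetab_0$ in the direction $\eb$. The family of laws of $(X,T)$, where $X$ given $T$ has density $f(\cdot;\thetab_0+\vartheta\mu(T)\eb)$, is differentiable in quadratic mean at $\vartheta=0$, with score $\mu(T)s(X)$. Since $A$ is a Markov operator preserving the uniform law, $Ag(\tilde T)=\ee[g(T)\mid\tilde T]$ for a uniform variable $\tilde T$ obtained from $T$ by independent randomization. Then $L_n^A$ is the likelihood ratio function of $n$ copies of $(X,\tilde T)$. Differentiability in quadratic mean is preserved by measurable maps, the score being replaced by its conditional expectation, and it implies local asymptotic normality \citep[Lemma 25.34 and Theorem 7.2]{Vaa98}. Thus
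\begin{equation}\label{eq:lan}
\log L_n^A=\sqrt{P/n}\sum_{i=1}^n(A\mu)(T_i)s(X_i)-\tfrac12\|A\mu\|^2+o_{\pp}(1).
\end{equation}
The central limit theorem gives the convergence when $\varpi$ has finite support. If two signals of the form \eqref{eq:prior} differ on a set of measure $\eta$, the squared Hellinger distance between the two laws of the sample is $O(\eta)$, uniformly in large $n$. As $A^{\otimes n}$ contracts $L^1$, the case of \eqref{eq:prior} follows by discretizing the $t_j$'s. All the variables, including the limits, are non-negative with mean one, and this gives uniform integrability. Finally, for $y>0$,
\[
\ee[\chi_nL_n^A]\le y\,\ee\chi_n+\ee(L_n^A-y)_+,\qquad \ee(L_n^A-y)_+\to\ee(L^A-y)_+\le\frac{\ee[(L^A)^2]}{4y}.
\]
Optimizing over $y$ yields \eqref{eq:cs}.\ \ $\square$\\

In particular the Neyman--Pearson power $\inf_{y\ge0}\{y\alpha+\ee(L_n^A-y)_+\}$ converges to that of $L^A$.

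The last two lemmas refer to the setting of Theorem \ref{thm:long}, where $\ell/G\sim N/(3k)\to\infty$. Put
\[
b:=a^2,\qquad\lambda:=\frac{G}{1+b},\qquad\kappa(x):=\cosh x-1,\qquad
v(A,A'):=\frac1{\ell^2}\int_\ell^{2\ell}\!\!\int_\ell^{2\ell}\kappa\big(b\langle Ah_t,A'h_s\rangle\big)\,\ud t\,\ud s,
\]
and write $v(A):=v(A,A)$ and $v_0:=v(\Pi_0)=\sigma^2/k$. We shall only use the operators $\Pi_\tau$, $K_W\Pi_\tau$ and $\Pi_{1/2}\Pi_0$, with $G+W+2\le\ell$. Then $Ah_{t_j}$ is supported in $[(3j-3)\ell,3j\ell]$. Since $\ell$ is an integer, $L^A$ is a product of $k$ iid factors $R_j^A$ with mean one, and
\begin{equation}\label{eq:second}
\ee[L^AL^{A'}]=\big(1+v(A,A')\big)^k .
\end{equation}

\begin{lemma}\label{lm:moments}
For large $N$ the following hold, with constants that depend at most on $\sigma$:
\begin{itemize}
\item[i)] $cN/k^2\le\kappa(b)\le C(1+b)^2N/k^2$, and hence $c\Gamma\le1+b\le C\Gamma$;
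\item[ii)] $v(K_W\Pi_0)\le Cv_0\max\{1,\lambda\}/W$ if $W\ge\lambda$;
\item[iii)] $|v(A,A')-v_0|\le Cv_0W/\lambda$ if $\lambda\ge1$ and $A,A'\in\{\Pi_0,K_W\Pi_\tau\}$;
\item[iv)] $v(\Pi_{1/2}\Pi_0)\le Cv_0\lambda^{-2}e^{-1/(2\lambda)}$ if $\lambda\le1$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:moments}}.
From $\kappa(x)=2\sinh^2(x/2)=\frac12e^x(1-e^{-x})^2$, the convexity of $\sinh$ and the concavity of $1-e^{-x}$, one gets
\begin{equation}\label{eq:kappa}
y^2e^{-b(1-y)}\le\frac{\kappa(by)}{\kappa(b)}\le\min\big\{y^2,e^{-b(1-y)}\big\},\qquad0\le y\le1 .
\end{equation}
Let $\varrho(x):=(1-|x|/G)_+$, so that $\langle h_t,h_s\rangle=\varrho(t-s)$. By \eqref{eq:kappa},
\begin{equation}\label{eq:decay}
\kappa(b\varrho(x))\le e^{1-|x|/\lambda}\kappa(b).
\end{equation}
Because $G$ is an integer, $\Pi_\tau h_t=\ee h_{t+\zeta}$, where $t+\zeta$ is the unbiased random rounding of $t$ to its two neighbors in $\tau+\integers$. Likewise $K_Wh_t=\ee h_{t+\zeta}$ with $\zeta$ uniform on $[-W,W]$. Composing these representations,
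\begin{equation}\label{eq:overlap}
y(t,s):=\langle Ah_t,A'h_s\rangle=\ee\,\varrho(t-s+\zeta-\zeta'),
\end{equation}
where $\zeta$ and $\zeta'$ are independent displacements associated with $(A,t)$ and $(A',s)$.

$i)$ Take $A=A'=\Pi_0$. Then $\ee|\zeta|\le2\,\mathrm{dist}(t,\integers)$, and similarly for $\zeta'$, so that $y\ge1-[4\,\mathrm{dist}(t,\integers)+3|t-s|]/G$. If $\mathrm{dist}(t,\integers)$ and $|t-s|$ are both at most $\lambda/14$, then $y\ge1-1/(2+2b)$, and \eqref{eq:kappa} gives $\kappa(by)\ge\kappa(b)/(4\sqrt e)$. On the other hand $y=0$ for $|t-s|\ge G+2$. Therefore
\begin{equation}\label{eq:v0}
c\,\kappa(b)\,\frac{\lambda\min\{1,\lambda\}}{\ell}\le v_0\le6\,\kappa(b)\,\frac G\ell .
\end{equation}
Now use $v_0=\sigma^2/k$, $\ell/G\sim N/(3k)$ and $\lambda\min\{1,\lambda\}\ge G/(1+b)^2$.

$ii)$ Take $A=A'=K_W\Pi_0$. Then $|\zeta-\zeta'|\le4W$, and $\zeta-\zeta'$ has a density bounded by $1/(2W)$. If $W\le G$, these two facts give
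\begin{equation}\label{eq:ybound}
y\le\varrho\big(\max\{W/2,\ |t-s|-4W\}\big),
\end{equation}
and by \eqref{eq:decay}
\begin{equation}\label{eq:integral}
\int\kappa(by)\,\ud s\le e\,(9W+2\lambda)\,e^{-W/(2\lambda)}\kappa(b)\le C\kappa(b)\lambda^2/W .
\end{equation}
If $W>G$, they give $y\le G/(2W)\le1/2$, and $y=0$ for $|t-s|\ge5W$. By \eqref{eq:kappa}, $\kappa(by)\le4y^2\kappa(b/2)\le4y^2e^{-b/2}\kappa(b)$. The integral is then at most $10e^{-b/2}\kappa(b)G^2/W\le C\kappa(b)\lambda^2/W$. In both cases $v(K_W\Pi_0)\le C\kappa(b)\lambda^2/(W\ell)$, and \eqref{eq:v0} gives the claim.

$iii)$ For all the pairs under consideration, including $(\Pi_0,\Pi_0)$, we have $|\zeta-\zeta'|\le4W$ in \eqref{eq:overlap}. The function $F(x):=\kappa(b\varrho(x))$ is non-increasing for $x\ge0$, so that $\kappa(by)$ lies between $F(|t-s|+4W)$ and $F((|t-s|-4W)_+)$. The difference of these two bounds has integral in $s$ at most $16W\kappa(b)$. Hence $|v(A,A')-v_0|\le16W\kappa(b)/\ell$, and \eqref{eq:v0} applies.

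$iv)$ The function $\Pi_{1/2}\Pi_0h_t$ is a convex combination of functions $\frac12(h_{p-1/2}+h_{p+1/2})$ with $p\in\integers$, whose squared norm is $\varrho(1/2)$. Moreover $|\zeta-\zeta'|\le3$. Thus \eqref{eq:ybound} and the first inequality in \eqref{eq:integral} hold with $W=1$, and \eqref{eq:v0} applies once more.\ \ $\square$

\begin{lemma}\label{lm:clt}
Let $\tau=\tau_N$ be arbitrary, $R_j:=R_j^{\Pi_\tau}$ and $p:=2+\delta$. As $N\to\infty$, $kv(\Pi_\tau)\to\sigma^2$ and $k\,\ee|R_1-1|^p\to0$. Consequently
\[
\log L^{\Pi_\tau}=\sum_{j=1}^k(R_j-1)-\frac{\sigma^2}2+o_{\pp}(1)
\]
converges in law to $\mathcal{N}(-\sigma^2/2,\sigma^2)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:clt}}.
Extend the cells to the real line. The function $t\mapsto\int_\reals\kappa(b\langle\Pi_\tau h_t,\Pi_\tau h_s\rangle)\,\ud s$ has period one, and its mean $\bar\kappa$ does not depend on $\tau$. The integrand vanishes for $|t-s|\ge G+2$. Hence $(\ell-2G-4)\bar\kappa\le\ell^2v(\Pi_\tau)\le\ell\bar\kappa$, and $v(\Pi_\tau)/v_0\to1$. Next,
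\[
R_1-1=\frac1\ell\int_\ell^{2\ell}Y_t\,\ud t,\qquad Y_t:=\cosh\big(aZ(\Pi_\tau h_t)\big)\,e^{-b\|\Pi_\tau h_t\|^2/2}-1 .
\]
The $L^p$ norm of $Y_t$ is $O(b)$ for $b\le1$ and $O(e^{(p-1)b/2})$ for $b\ge1$. In both cases its square is at most $C\kappa(b)e^{\delta b}$. Cut the integral into $m:=\lceil\ell/G\rceil$ pieces of equal length. The pieces with indices in a given class modulo $5$ are independent. Since the $Y_t$'s are non-negatively correlated, the variances of the pieces add up to at most $v(\Pi_\tau)$. We apply to each class the inequality of \citet{Ros70}, $\ee|\sum U_i|^p\le C_p[(\sum\ee U_i^2)^{p/2}+\sum\ee|U_i|^p]$ for independent centered $U_i$'s, and obtain
\[
k\,\ee|R_1-1|^p\le Ck\,v(\Pi_\tau)^{p/2}+Ck\,m^{1-p}\big(\kappa(b)e^{\delta b}\big)^{p/2}\le Ck^{-\delta/2}+C(1+b)^p\Big(\frac{e^{pb}}N\Big)^{\delta/2}.
\]
The last step uses $m\sim N/(3k)$ and point $i)$ of Lemma \ref{lm:moments}. That point and \eqref{eq:range} also give $e^b\le N^{1/2-2\delta+o(1)}$. Since $p(1/2-2\delta)<1$, the bound tends to zero. It follows that $\max_j|R_j-1|\to0$ and $\sum_j(R_j-1)^2\to\sigma^2$ in probability. A Taylor expansion of the logarithm and Lyapunov's theorem complete the proof.\ \ $\square$\\

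We can now prove the theorems.\\

\noindent\textbf{Proof of Theorem \ref{thm:jitter}}.
Since $\Tb$ is independent of $\Xb$, we argue conditionally on $\Xb$ and integrate at the end.

$i)$ Label the half-cells by $\integers_{2P}$: for $p=0,\dots,P-1$, give $(p,p+\frac12]$ the label $p$ and $(p+\frac12,p+1]$ the label $-1-p$. The $0$-cells are then the sets of labels $\{q,-1-q\}$, and the $\frac12$-cells are the sets $\{q,-q\}$. The vector $\Qb$ of the labels of the times is uniform, and Lemma \ref{lm:reflect} applies with $F=\varphi_0$ and $F'=\varphi_{1/2}$.

Let $S:=\lfloor U+\xi\rfloor$, with $U$ and $\xi$ independent and uniform on $(0,1)$ and $[-W,W]$. The law of $S$ is symmetric and $|S|\le W$. Let $\mathbf{J}$ consist of $n$ independent copies of $|S|$, independent of $\Qb$. Conditioning on $\mathbf{J}$ gives
\[
\ee|\varphi_0(\Qb)-\varphi_0(\Qb+\mathbf{J})|\le2W\,\ee|\varphi_0-\varphi_{1/2}| .
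\]
It remains to identify the left-hand side. Write $[q]$ for the $0$-cell that contains the label $q$. For every integer $q$, the folding map sends $(q,q+1)$ into $[q]$. So, given $T_i\in(p,p+1]$, the $0$-cell of $T_i^W$ is distributed as $[p+S]$. Under the same conditioning, $Q_i$ equals $p$ or $-1-p$ with equal probabilities, and $[-1-p+J_i]=[p-J_i]$. Hence $[Q_i+J_i]$ is also distributed as $[p+S]$. The indices $i$ being independent, \eqref{eq:main} follows.

$ii)$ The operators are Markov and preserve the uniform law, so that $\varphi_\tau$ is a $\Gs_\tau$-measurable test with mean $\alpha$. Put $g:=K_W^{\otimes n}\psi$, and let $\Pi_\tau^{(i)}$ act on the $i$-th time only. These are commuting orthogonal projections. With the Poincar\'e inequality on intervals of length at most one, this gives
\begin{equation}\label{eq:poincare}
\ee(g-\Pi_\tau^{\otimes n}g)^2\le\sum_{i=1}^n\ee(g-\Pi_\tau^{(i)}g)^2\le\frac1{\pi^2}\sum_{i=1}^n\ee\Big(\frac{\partial g}{\partial t_i}\Big)^2 .
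\end{equation}
Expand $\psi$ in the orthonormal basis of functions proportional to $\prod_i\cos(w_it_i)$, with $w_i\in\{0,\pi/P,2\pi/P,\dots\}$, and call the coefficients $\psi_{\mathbf w}$. The function $\cos(wt)$ is an eigenfunction of $K_W$, with squared eigenvalue $e(w):=\sin^2(wW)/(wW)^2$, where $e(0):=1$. The right-hand side of \eqref{eq:poincare} equals
\[
\frac1{\pi^2}\sum_{\mathbf w\ne\mathbf 0}\psi_{\mathbf w}^2\sum_{i=1}^nw_i^2e(w_i)\prod_{l\ne i}e(w_l).
\]
The inequality $\sin^{-2}x\ge x^{-2}+\frac13$ follows from the Laurent series for $0<x<\pi$, and is trivial for $x\ge\pi$. It amounts to $w^2e(w)\le3W^{-2}(1-e(w))$. Moreover $\sum_i(1-e(w_i))\prod_{l\ne i}e(w_l)\le1$, this being the probability of exactly one failure in $n$ independent trials. Hence $\ee(g-\varphi_\tau)^2\le3\,\mathsf{Var}(\psi)/(\pi W)^2\le3\alpha(1-\alpha)/(\pi W)^2$. The triangle inequality gives $\Delta(\varphi)\le\sqrt3/(\pi W)$.\ \ $\square$\\

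The two remaining lower bounds for general procedures use Theorem \ref{thm:jitter} in the following form. By \eqref{eq:main} and Jensen's inequality, $\chi_n:=|\varphi_0-K_W^{\otimes n}\varphi_0|$ satisfies $\limsup_n\ee\chi_n\le2W\Delta_\infty(\varphi)$. Since $K_W$ is self-adjoint, $\ee[(K_W^{\otimes n}\varphi_0)L_n^{\Pi_0}]=\ee[\varphi_0L_n^{K_W\Pi_0}]$. Thus \eqref{eq:cs} yields
\begin{equation}\label{eq:power}
\beta_0(\varphi)\le\limsup_n\ee\big[\varphi_0L_n^{K_W\Pi_0}\big]+\Big(2W\Delta_\infty(\varphi)\,\ee[(L^{\Pi_0})^2]\Big)^{1/2}.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:fixed}}.
Let $B$ be a standard Brownian motion in $\reals^r$, and $D(s):=B(s+1)-B(s)$ for $s\in[0,N-1]$. Apply A2) conditionally on the times, and the central limit theorem to $\sqrt{N/n}\sum_i\mathbf{s}(X_i)\mathbf{1}\{T_i\le Gs\}$. This shows that the finite-dimensional laws of $s\mapsto\Xi(Gs)$ converge to those of $|D(s)|^2$. In the first two points we may therefore replace $\Xi(Gs)$ by $|D(s)|^2$. The origin $\tau$ then uses the grid $G^{-1}(\tau+\integers)$, and two windows are disjoint when their starting points are at distance at least one.

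$i)$ We exhibit paths with $k-1$ clearly significant windows, and one more that only the origin $0$ can see. Put $s_0:=N-3/2$ and, for $x\in[0,\frac12]$,
\[
B_1(x):=B(s_0+x)-B(s_0),\qquad B_2(x):=B(s_0+1+x)-B(s_0+1).
\]
The following are independent: $B$ on $[0,s_0]$; $B_1$; $B_2$; the increment of $B$ over $[s_0+\frac12,s_0+1]$; the bridge of $B$ over that interval. Let $B_*(s):=5u\min\{s,(k-\frac32)_+\}\,\mathbf{v}$, with $\mathbf v$ a unit vector. Let $\mathcal{F}$ be the event that $|B-B_*|\le u/8$ on $[0,s_0]$ and the bridge is bounded by $u/8$. Its probability is positive and does not depend on $G$.

Let $h:=1/(2G)$. For $x\in[\frac18,\frac38]$ with $s_0+x\in G^{-1}\integers$, let $\mathcal{E}_x$ be the event that
\begin{gather*}
|D(s_0)|\le u/8,\qquad\sup|B_1|<u/8,\qquad|D(s_0+x)|>u,\\
|D(s_0+x')|<u\quad\text{for all $x'\in[0,\tfrac12]$ with $|x'-x|\ge h$}.
\end{gather*}
These events are disjoint. On $\mathcal{F}\cap\mathcal{E}_x$ we have $|B-B_*|\le3u/8$ on $[0,s_0+1]$. Hence $|D|>u$ at $0,\dots,k-2$, and $|D|<u$ on $[(k-\frac32)_+,s_0]$. The origin $0$ rejects, by means of the points $0,\dots,k-2$ and $s_0+x$. The grid of the origin $\frac12$ stays at distance $h$ from $s_0+x$. Its significant points thus lie in $[0,k-\frac32)$, where there is no room for $k$ of them at mutual distance one, and this origin accepts. As there are at least $c/h$ values of $x$, it suffices to prove that $\pp(\mathcal{F}\cap\mathcal{E}_x)\ge ch^{3/2}$.

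The events $\mathcal{F}$ and $\mathcal{E}_x$ are independent. Given $(B_1,B_2)$, the vector $D(s_0)$ is $\mathcal{N}(B_1(\frac12),\frac12\mathrm{Id})$, and its density is bounded below on $\{|y|\le u/8\}$ when $\sup|B_1|<u/8$. It is therefore enough to bound the probability of $\mathcal{E}_x$ with $D(s_0+\cdot)$ replaced by $y+B_2-B_1$, uniformly in $|y|\le u/8$. The process $V:=(B_1,\,y+B_2-B_1)$ is a Brownian motion in $\reals^{2r}$ with non-singular covariance. Put
\[
\Omega:=\{|z_1|<u/8,\ |z_2|<u\},\qquad\Omega_h:=\{|z_1|\le u/16,\ \sqrt h\le u-|z_2|\le2\sqrt h\}.
\]
The transition density of $V$ killed on leaving $\Omega$ satisfies
\begin{equation}\label{eq:killed}
p_t(z,z')=p_t(z',z)\ge c\sqrt h,\qquad t\in[\tfrac19,\tfrac12],\quad z'\in\Omega_h,
\end{equation}
for small $h$ and $z$ in a fixed compact subset of $\Omega$. Indeed, in coordinates where $V$ is standard, each $z'\in\Omega_h$ lies in a ball of fixed radius contained in $\Omega$, at distance at least $c\sqrt h$ from its boundary. At a fixed time, the killed density in a ball, from $z'$ to points near the center, is at least a constant times that distance \citep[Chapter 4]{Dav89}. Since $p_t$ is positive and continuous inside $\Omega$, the semigroup property gives \eqref{eq:killed}.

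The volume of $\Omega_h$ is of order $\sqrt h$. By \eqref{eq:killed}, $V$ stays in $\Omega$ up to time $x-h$, and is then in $\Omega_h$, with probability at least $ch$. From any point of $\Omega_h$, two Gaussian steps of duration $h$ lead to $\{|z_2|>u\}$ and back to $\Omega_h$ with probability at least $c$, while the probability that $|B_1|$ reaches $u/8$ in the meantime is $o(1)$. From $\Omega_h$, by \eqref{eq:killed} again, $V$ stays in $\Omega$ up to time $\frac12$ with probability at least $c\sqrt h$. The Markov property gives the bound $ch^{3/2}$.

$ii)$ Let $g(z):=\omega(|z|^2)$, which has bounded derivatives. On $[0,N-1]$, let $\nu$ be the measure $g(D(s))\,\ud s$, and let $\nu_\tau$ give mass $g(D(s))/G$ to each grid point $s$. Both have total mass at most $N$. With $\mathcal{A}:=\{(s_j)\in[0,N-1]^k:s_{j+1}-s_j\ge1\}$ we have $H_\tau=\nu_\tau^{\otimes k}(\mathcal{A})$. Put $H:=\nu^{\otimes k}(\mathcal{A})$. The sections of $\mathcal{A}$ are intervals, so that replacing one factor at a time gives
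\[
|H_\tau-H|\le kN^{k-1}\sup_I|\nu_\tau(I)-\nu(I)|,
\]
the supremum being over intervals. We claim that its expectation is at most $C/G$. It is enough to consider subintervals of a fixed interval $[s,s+\frac12]$. If $s_1<s_2<\cdots$ are the grid points in it, the supremum is at most
\[
\frac CG+2\max_j\Big|\sum_{i\le j}\int_{s_i}^{s_{i+1}}\big[g(D(x))-g(D(s_i))\big]\,\ud x\Big|=:\Psi\big(D(s),\gamma\big),
\]
where $\gamma(x):=D(s+x)-D(s)$, $x\in[0,\frac12]$, is a Brownian motion with covariance $2\,\mathrm{Id}$. Replace $D(s)$ by a fixed $y$. By Taylor's formula, each integral is then a martingale difference of $L^2$ norm $O(G^{-3/2})$, plus a remainder of $L^2$ norm $O(G^{-2})$. Doob's inequality gives $\|\Psi(y,\gamma)\|_{L^2}\le C/G$, uniformly in $y$ and $\tau$. Given $\gamma$, the vector $D(s)$ has the $\mathcal{N}(-\frac12\gamma(\frac12),\frac34\mathrm{Id})$ density, say $q(y\mid\gamma)$. By the Cauchy--Schwarz inequality,
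\[
\ee\,\Psi(D(s),\gamma)\le\int_{\reals^r}\|\Psi(y,\gamma)\|_{L^2}\,\|q(y\mid\gamma)\|_{L^2}\,\ud y\le C/G .
\]
So $\ee|H_\tau-H|\le C/G$ for every $\tau$, and $\Delta_\infty(\varphi^{(\varepsilon)})\le2C/(\varepsilon G)$.

Since $k<N$, the convex set $\mathcal{A}$ has non-empty interior. By the continuity of $D$, $H_\tau>0$ therefore implies $H>0$. As $\varphi_\tau^{(new)}=\mathbf{1}\{H_\tau>0\}$,
\[
\lim_n\ee\big[\varphi_\tau^{(new)}-\varphi_\tau^{(\varepsilon)}\big]\le\pp(0<H_\tau<\varepsilon)\le\pp(0<H\le2\varepsilon)+\frac{C}{\varepsilon G}.
\]
The law of $H$ does not depend on $G$. For small $\varepsilon$ and large $G$ the right-hand side is thus less than $\eta^2e^{-a^2}$. Since $\ee[(L^{\Pi_\tau})^2]\le e^{\|\mu\|^2}$, the claim on power follows from \eqref{eq:cs}.

$iii)$ The norm $\|\mu\|=\|\mu_*\|_{L^2(0,N)}$ does not depend on $G$, and the projection of $\mu$ on the constants has norm $\bar\mu:=N^{-1/2}|\int\mu_*|$. On the orthogonal complement of the constants, the eigenvalues of $K_W$ are at most $P/(\pi W)$ in modulus. With $W:=\lfloor NG\|\mu\|/\eta\rfloor+1$, we get $\|K_W\Pi_0\mu\|\le\bar\mu+\eta/\pi$. By Lemma \ref{lm:limit} and the Neyman--Pearson lemma, the first term on the right of \eqref{eq:power} is at most $\Phi(z_\alpha+\|K_W\Pi_0\mu\|)\le\Phi(z_\alpha+\bar\mu)+\eta/2$. Then \eqref{eq:pool} forces $\Delta_\infty(\varphi)\ge\eta^2e^{-\|\mu\|^2}/(8W)\ge c/G$.\ \ $\square$\\

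\noindent\textbf{Proof of Theorem \ref{thm:long}}.
Point $i)$ follows from Lemmas \ref{lm:limit} and \ref{lm:clt} and the Neyman--Pearson lemma. For the other points, recall from Lemma \ref{lm:moments} that $\lambda$ is of the same order as $G/\Gamma$. The values of $W$ chosen below are $O(G)$, so that $G+W+2\le\ell$ for large $N$.

$ii)$ For the lower bound, take $W:=\lceil C_1\max\{1,\lambda\}\rceil$ with $C_1\ge1$. By \eqref{eq:second} and point $ii)$ of Lemma \ref{lm:moments},
\[
\ee\big(L^{K_W\Pi_0}-1\big)^2\le e^{C\sigma^2/C_1}-1\le(\beta-\alpha)^2/4
\]
if $C_1$ is large enough. The first term on the right of \eqref{eq:power} is then at most $\alpha+\ee|L^{K_W\Pi_0}-1|\le(\alpha+\beta)/2$. Since $\ee[(L^{\Pi_0})^2]\le e^{\sigma^2}$, the condition $\beta_0(\varphi)\ge\beta$ gives
\[
\Delta_\infty(\varphi)\ge\frac{(\beta-\alpha)^2e^{-\sigma^2}}{8W}\ge c\min\{1,1/\lambda\}.
\]

For the upper bound, let $c_1\in(0,1)$ be a constant to be chosen. If $\lambda\le2/c_1$, use at each origin its own most powerful test. By point $i)$ this procedure has power at least $\beta$ for large $N$, and the trivial bound $\Delta_\infty\le1$ suffices. If $\lambda>2/c_1$, take $W:=\lfloor c_1\lambda\rfloor$. Let $\psi$ be the most powerful $\Gs_0$-measurable test of size $\alpha$, and let $\varphi_\tau:=(\Pi_\tau K_W)^{\otimes n}\psi$. By Theorem \ref{thm:jitter}, this procedure has level $\alpha$ and $\Delta_\infty(\varphi)\le1/W\le2/(c_1\lambda)$. The power of $\varphi_\tau$ is $\ee[\psi L_n^{K_W\Pi_\tau}]$, and that of $\psi$ is $\ee[\psi L_n^{\Pi_0}]$. By \eqref{eq:second} and point $iii)$ of Lemma \ref{lm:moments},
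\[
\ee\big(L^{K_W\Pi_\tau}-L^{\Pi_0}\big)^2=\big(1+v(K_W\Pi_\tau)\big)^k-2\big(1+v(K_W\Pi_\tau,\Pi_0)\big)^k+(1+v_0)^k\le Cc_1 .
\]
By Lemma \ref{lm:limit}, $\beta_\tau(\varphi)\ge\beta^*-\sqrt{Cc_1}-o(1)$ uniformly in $\tau$. This exceeds $\beta$ if $c_1$ is small and $N$ is large.

$iii)$ Now $\lambda\to0$. All limits are taken as $n\to\infty$ and then $N\to\infty$. Put $y:=\exp\{\sigma z_{1-\alpha}-\sigma^2/2\}$ and $\psi:=\mathbf{1}\{L_n^{\Pi_0}>y\}$. By Lemmas \ref{lm:limit} and \ref{lm:clt}, the size of $\psi$ tends to $\alpha$ and its power to $\beta^*$. The assumptions on $\varphi_0$ give
\[
\ee\big[|\psi-\varphi_0|\,|L_n^{\Pi_0}-y|\big]=\ee\big[(\psi-\varphi_0)(L_n^{\Pi_0}-y)\big]\le o(1).
\]
The limit law of $L_n^{\Pi_0}$ has no atom at $y$, whence $\ee|\psi-\varphi_0|\to0$.

Draw $T_i'$ uniformly in the $\frac12$-cell of $T_i$, independently for each $i$. Given $\Gs_{1/2}$, the vectors $\Tb$ and $\Tb'$ are iid. The expansion \eqref{eq:lan} applies to both $(\Xb,\Tb)$ and $(\Xb,\Tb')$. As in Lemma \ref{lm:limit}, the two values of $L_n^{\Pi_0}$ converge jointly, when $n\to\infty$, to the values of $L^{\Pi_0}$ at two jointly Gaussian white noises $Z$ and $Z'$ with $\ee[Z(g)Z'(g')]=\langle\Pi_{1/2}g,\Pi_{1/2}g'\rangle$. The corresponding pairs of factors $(R_j,R_j')$ are iid, and
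\[
k\,\mathsf{Cov}(R_1,R_1')=k\,v(\Pi_{1/2}\Pi_0)\to0
\]
by point $iv)$ of Lemma \ref{lm:moments}. By Lemma \ref{lm:clt} and the bivariate Lyapunov theorem, the two log-likelihood ratios are asymptotically independent. Hence
\[
\ee\big[\ee(\psi\mid\Gs_{1/2})^2\big]=\ee\big[\psi(\Xb,\Tb)\,\psi(\Xb,\Tb')\big]\to\alpha^2,
\]
that is, $\ee(\psi\mid\Gs_{1/2})\to\alpha$ in $L^2$. The probability that both origins reject is therefore $\ee[\psi\varphi_{1/2}]+o(1)=\alpha\,\ee\varphi_{1/2}+o(1)$, which is the asserted independence. It follows that $\ee|\varphi_0-\varphi_{1/2}|=\alpha+(1-2\alpha)\ee\varphi_{1/2}+o(1)$.\ \ $\square$

\end{document}
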